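# A Short Proof of Exactness for the Simplicial Relaxation of Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard clustering problems are often attacked by letting each object spread its membership over the simplex. Mørup and Hansen asserted that, for graph clustering and for pairwise clustering, this relaxation has the same local optima as the hard problem. We give one short, derivative-free proof for both objectives, in which a single inequality between two assignments is used once in each direction. The assertion needs two qualifications, and small examples show that it is false without them. For graphs, the freely chosen diagonal cannot be an arbitrary positive number: zero works, and so does a small positive value if ties are allowed. For pairwise clustering, hard optimality must be understood in the sense of Lloyd's algorithm, as in the original argument. If centroids are recomputed after a move, only one inclusion holds, and we prove it as well.

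**Keywords:** Clustering, Simplicial Relaxation, Local Optima, K-means, Community Detection.

## 1. Introduction

A clustering places each object in exactly one group, so the search for a good clustering is combinatorial. Fractional memberships make continuous optimization available, but one then needs to know that the optimizer ends at a sensible hard clustering.

The main result of Mørup and Hansen (their Theorems 6 and 7) addresses this for two families of objectives, which include Modularity and K-means. It says that relaxing the memberships to the simplex neither creates nor destroys local optima. Each family is treated separately, through Karush-Kuhn-Tucker conditions, a Hessian and a Taylor expansion.

Here we simplify the proof and correct the statement, which is false if read literally. The paper makes two contributions:

i. We derive both theorems from one elementary lemma. Each objective then requires only the expansion of a square, and no outside result is used.

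ii. We settle each of the four implications in the two theorems. Once the diagonal of the similarity matrix is suitably normalized, three hold under the original definitions. The fourth, from relaxed to hard optima in pairwise clustering, holds for the nearest-centroid criterion that the original proof checks. It fails for the literal single-move definition, already for three points on a line.

## 2. Clustering objectives and earlier approaches

Let there be $J$ objects, $K\ge 2$ clusters and a symmetric $J\times J$ similarity matrix $B$. An *assignment* is a $K\times J$ matrix $S$ whose columns $s_j$ are non-negative and sum to one. It is *hard* if every column is a coordinate vector $e_k$. With cluster sizes $n_k(S)=\sum_j s_{k,j}$, the graph clustering (GC) and pairwise clustering (PC) objectives are

$$f^{\rm GC}(S)=\operatorname{trace}[SBS^\top],\qquad f^{\rm PC}(S)=\sum_k \frac{(SBS^\top)_{k,k}}{n_k(S)},$$

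where an empty cluster contributes zero. Maximizing over hard assignments is the binary combinatorial problem $P_{\rm BC}$. Maximizing over all assignments is its simplicial relaxation $P_{\rm SR}$.

Both original proofs normalize $B$, and so do we.

- In GC the diagonal contributes a constant on hard assignments, so it may be replaced by any common value $\delta$.
- In PC, adding $\sigma I$ to $B$ adds the constant $\sigma K$ on partitions into $K$ non-empty clusters (Roth et al., 2003). We may therefore take $B=X^\top X$, with data points $x_j$ as the columns of $X$ (see also Section 3.1). A non-empty cluster then has centroid $c_k(S)=\sum_j s_{k,j}x_j/n_k(S)$.

Much is known about these relaxations. The exactness of relaxations that are affine in each variable goes back at least to Rosenberg (1972); see Lê-Huu and Paragios (2018) for products of simplices. This is the idea behind the choice $\delta=0$. Selim and Ismail (1984) observed that the relaxed K-means loss is concave, being a minimum of linear functions, and Peng and Xia (2005) gave local optimality conditions for it. Pokojovy et al. (2026) obtain concavity from the Hessian and use the resulting subgradient inequality to analyze the algorithm of Lloyd (1982). That Lloyd's criterion is weaker than stability under single moves is also known (Telgarsky and Vattani, 2010; Lyu et al., 2026).

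The closest rigorous treatment we know is that of Li et al. (2025), who relate relaxed optima to unique nearest centroids for general Bregman divergences. They prove sufficiency through joint optimality in assignments and centroids, using a result of Wendell and Hurter (1976). Necessity comes from a transfer formula, and a third argument shows that discrete optima are relaxed optima.

In short, the ingredients below are known, and so in substance is the characterization for K-means. Our contribution is to obtain all three of these implications, for both objectives, from the same few lines.

## 3. Local optima on the simplex

A *reassignment* moves one object of a hard assignment to another cluster, and its *gain* is the resulting change in $f$. For PC we call an assignment *admissible* if it has no empty cluster. For other objectives every assignment is admissible. Any assignment close enough to an admissible one is admissible. We look for optima among admissible assignments, which loses nothing (Section 3.1).

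**Definition 1** *Two problems are* equivalent, *written $P_1\sim P_2$, if they have the same local optima.*

**Definition 2** *A* BC optimum *is a hard assignment at which every reassignment has negative gain.*

**Definition 3** *A* Lloyd optimum *of PC is a hard assignment at which every reassignment raises the K-means loss $\|X-CS\|_F^2$, with $C$ held at the current centroids. That is, every point is strictly closer to its own centroid than to any other.*

**Definition 4** *An* SR optimum *is an assignment $S$ such that $f(T)<f(S)$ for every sufficiently close assignment $T$ that differs from $S$ in exactly one column.*

Definitions 1, 2 and 4 are those of Mørup and Hansen. They do not distinguish Definition 3 from Definition 2: they count the outputs of Lloyd's algorithm as hard optima, and their proof compares distances to the current centroids.

Think of $g_{k,j}(S)$ below as the score that cluster $k$ offers to object $j$. Hypothesis (1) is the usual subgradient inequality, required for one column at a time.

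**Lemma 5** *Let the scores $g_{k,j}$ be continuous on admissible assignments. Suppose that*

$$f(T)-f(S)\;\ge\;\sum_k (t_{k,j}-s_{k,j})\,g_{k,j}(S) \tag{1}$$

*whenever $S$ is admissible and the assignment $T$ differs from $S$ only in column $j$. Then an admissible $S$ is an SR optimum if and only if, for all $j$ and $k$,*

$$s_{k,j}>0\quad\Longrightarrow\quad g_{k,j}(S)>g_{l,j}(S)\ \text{ for all } l\ne k. \tag{2}$$

*Condition (2) forces $S$ to be hard, and it holds at every BC optimum. If (1) is always an equality, then $P_{\rm BC}\sim P_{\rm SR}$.*

**Proof** Let $s_{k,j}>0$ and $l\neq k$. Form $T$ by moving weight $\epsilon\in(0,s_{k,j}]$ from $k$ to $l$ in column $j$. Then (1) reads

$$f(T)-f(S)\;\ge\;\epsilon\,\big(g_{l,j}(S)-g_{k,j}(S)\big). \tag{3}$$

The left side is negative for small $\epsilon$ at an SR optimum, and for $\epsilon=1$ at a BC optimum. So both satisfy (2).

Conversely, assume (2). Two scores cannot each exceed the other, so $S$ is hard. Let $T$ be close to $S$ and differ from it exactly in column $j$, where $s_j=e_k$. By continuity, cluster $k$ still offers $j$ the strictly largest score at $T$. Applying (1) *with $S$ and $T$ exchanged* gives

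$$f(S)-f(T)\;\ge\;\sum_{l\ne k}t_{l,j}\,\big(g_{k,j}(T)-g_{l,j}(T)\big)\;>\;0,$$

so $S$ is an SR optimum. If (1) is an equality then so is (3), and $\epsilon=1$ shows that $S$ is also a BC optimum. ■

**Theorem 6** *Let $B$ be symmetric with all diagonal entries equal to $\delta\ge0$. The SR optima of $f^{\rm GC}$ are exactly the hard assignments at which every reassignment has gain less than $2\delta$. In particular, with the normalization $\delta=0$,*

$$P^{\rm GC}_{\rm BC}\sim P^{\rm GC}_{\rm SR}.$$

**Proof** Put $g_{k,j}(S)=2(SB)_{k,j}$. If $T$ differs from $S$ only in column $j$, expanding $f(S)=\sum_{i,i'}b_{i,i'}\,s_i^\top s_{i'}$ gives

$$f(T)-f(S)=\sum_k (t_{k,j}-s_{k,j})\,g_{k,j}(S)+\delta\,\|t_j-s_j\|^2. \tag{4}$$

So Lemma 5 applies. By (4), reassigning $j$ from $k$ to $l$ has gain $g_{l,j}(S)-g_{k,j}(S)+2\delta$. Hence (2) says that $S$ is hard and all gains are less than $2\delta$. ■

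**Theorem 7** *Let $B=X^\top X$. The SR optima of $f^{\rm PC}$ are exactly the Lloyd optima. Thus, with hard optimality in the sense of Definition 3,*

$$P^{\rm PC}_{\rm BC}\sim P^{\rm PC}_{\rm SR}.$$

*Moreover, every BC optimum in the sense of Definition 2 is an SR optimum.*

**Proof** Put $g_{k,j}(S)=-\|x_j-c_k(S)\|^2$, which is continuous on admissible assignments. For any assignment $T$ we have $f(T)=\sum_k n_k(T)\|c_k(T)\|^2$, where empty clusters are omitted from sums involving $c_k(T)$. Expanding the squares, with $\sum_k t_{k,j}=1$ and $\sum_j t_{k,j}x_j=n_k(T)c_k(T)$, gives

$$f(T)=\|X\|_F^2+\sum_{k,j}t_{k,j}\,g_{k,j}(S)+\sum_k n_k(T)\,\|c_k(T)-c_k(S)\|^2. \tag{5}$$

The last sum is non-negative and vanishes at $T=S$. Subtracting the case $T=S$ therefore yields (1), and Lemma 5 applies. For these scores, (2) is Definition 3. ■

### 3.1 Conventions and variants

The proofs above are complete. The same identities show how the conclusions depend on our conventions.

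**Empty clusters.** If $S$ has an empty cluster $l$, place all undefined centroids of $S$ at $x_1$. Identity (5), and hence (3), remains valid. Since $g_{l,1}(S)=0$ is a largest score, moving weight of object 1 into $l$ does not lower $f^{\rm PC}$. So $S$ is neither a BC nor an SR optimum.

**Indefinite similarities.** Given any symmetric $B$, choose $\sigma$ so that $B+\sigma I=X^\top X$ is positive definite. The shift preserves the gain of every reassignment between admissible partitions. By (5), moving a singleton $j$ into cluster $l$ has gain $-\frac{n_l}{n_l+1}\|x_j-c_l\|^2$, which is negative because the points are linearly independent. So the BC optima after the shift are exactly the partitions into $K$ non-empty clusters that are stable for $B$ under all reassignments leaving no cluster empty.

**Changing all columns at once.** The SR optima in both theorems are strict local maxima under simultaneous changes too. For PC, (5) gives the last display of Lemma 5 summed over all $j$. For GC, the same sum arises with the scores taken at the midpoint, because

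$$f(S)-f(T)=\sum_{k,j}(s_{k,j}-t_{k,j})\,g_{k,j}\big(\tfrac{S+T}{2}\big).$$

**Ties.** Call an optimum *weak* if the changes in Definitions 2 and 4 are only required not to raise $f$. Whenever (3) is strict, the first paragraph of the proof of Lemma 5 applies to weak SR optima as well.

In GC, (3) is strict for $\delta>0$, so weak and strict SR optima coincide. There are finitely many gains, and they do not depend on $\delta$. Let $\gamma$ be the least positive one, or $\infty$ if there is none. For $0<2\delta\le\gamma$, a gain is less than $2\delta$ exactly when it is non-positive. For these $\delta$, Theorem 6 gives $P^{\rm GC}_{\rm BC}\sim P^{\rm GC}_{\rm SR}$ for weak optima.

In PC, (5) makes (3) strict unless both centroids stay fixed, which means $c_k=c_l=x_j$. So an admissible weak SR optimum with distinct centroids is a Lloyd optimum, and in particular hard.

## 4. Limits in Simplex Point Clustering

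The equivalence in Theorem 7 is false with Definition 2 in place of Definition 3. Take $K=2$ and the points $0,4,7$ on the line. The partition $\{0,4\},\{7\}$ has centroids $2$ and $7$, and each point is strictly closest to its own. By Theorem 7 it is an SR optimum. Moving weight $\epsilon$ of the middle point to the second cluster gives

$$f^{\rm PC}=\frac{16(1-\epsilon)^2}{2-\epsilon}+\frac{(7+4\epsilon)^2}{1+\epsilon}=57+\frac{\epsilon\,(17\epsilon-10)}{(2-\epsilon)(1+\epsilon)}.$$

The objective first falls below $57$ and then rises to $60.5$ at $\epsilon=1$. The partition is therefore not a BC optimum, even weakly.

Equivalence under Definition 2 is recovered if the objective is extended to the simplex in a different way. For any function $f$ on hard assignments $Z$, take the classical multilinear extension

$$\bar f(S)=\sum_{Z}f(Z)\prod_j s_j^\top z_j .$$

It agrees with $f$ on hard assignments and is linear in each column. Let $g_{k,j}(S)$ be the value of $\bar f$ after column $j$ of $S$ is replaced by $e_k$. Then (1) is an equality, so by Lemma 5 the SR optima of $\bar f$ are exactly the BC optima of $f$. This covers pairwise clustering with any symmetric $B$, but $\bar f$ is not the relaxed objective that Mørup and Hansen optimize.

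## 5. Limits in Simplex Graph Clustering

The original proof allows any $\delta>0$. The choice is irrelevant to the hard problem, but it matters for the relaxed one. Take $J=K=2$, $b_{1,2}=1$ and $\delta=2$, with the two vertices in different clusters. Each reassignment has gain $2$, which is positive but less than $2\delta$. By Theorem 6 this assignment is an SR optimum, yet it is not a BC optimum, even weakly.

Nor can the diagonal always be left as given. For the graph consisting of one edge, the Modularity matrix (Newman, 2006) has diagonal entries $-\frac12$ and off-diagonal entries $\frac12$. Then $f^{\rm GC}(S)=-\frac12\|s_1-s_2\|^2$, and every assignment with $s_1=s_2$ is an SR optimum, including the fractional ones.

## 6. Discussion

For both objectives, changing one column changes $f$ by a linear term plus a non-negative remainder. Read from an optimum towards a neighbor, this shows that each object belongs wholly to its unique best cluster. Read from the neighbor back, it shows that this condition suffices. Hardness needs no second-order argument, since only one cluster can be strictly best.

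The remainder also explains the qualifications. It is negligible for an infinitesimal move but not for a full reassignment. In graph clustering it comes from the diagonal and can be removed. In pairwise clustering it comes from the motion of the centroids, which Lloyd's criterion ignores.

## References

D. K. Lê-Huu and N. Paragios. Continuous relaxation of MAP inference: A nonconvex perspective. arXiv:1802.07796, 2018.

M. Li, M. R. Metel, and A. Takeda. Modified K-means algorithm with local optimality guarantees. In *ICML*, 2025. arXiv:2506.06990.

S. P. Lloyd. Least squares quantization in PCM. *IEEE Trans. Inform. Theory*, 28:129–137, 1982.

W. Lyu, X. Xiao, and Y. Jia. Two-point local optimality in k-means via boundary-point screening. arXiv:2610.06182, 2026.

M. Mørup and L. K. Hansen. An exact relaxation of the hard assignment problem in clustering. Manuscript, DTU Informatics.

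M. E. J. Newman. Modularity and community structure in networks. *Proc. Natl. Acad. Sci.*, 103(23):8577–8582, 2006.

J. Peng and Y. Xia. A cutting algorithm for the minimum sum-of-squared error clustering. In *SIAM International Conference on Data Mining*, 2005.

M. Pokojovy, J. M. Jobe, and S. Lacoste-Julien. Lloyd's K-means clustering algorithm is Frank-Wolfe in disguise. In *AISTATS*, 2026. arXiv:2607.25190.

I. G. Rosenberg. 0-1 optimization and non-linear programming. *RAIRO*, 6:95–97, 1972.

V. Roth, J. Laub, M. Kawanabe, and J. M. Buhmann. Optimal cluster preserving embedding of nonmetric proximity data. *IEEE Trans. Pattern Anal. Mach. Intell.*, 25(12):1540–1551, 2003.

S. Z. Selim and M. A. Ismail. K-means-type algorithms: A generalized convergence theorem and characterization of local optimality. *IEEE Trans. Pattern Anal. Mach. Intell.*, 6(1):81–87, 1984.

M. Telgarsky and A. Vattani. Hartigan's method: k-means clustering without Voronoi. In *AISTATS*, 2010.

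R. E. Wendell and A. P. Hurter. Minimization of a non-separable objective function subject to disjoint constraints. *Operations Research*, 24(4):643–657, 1976.
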